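# The Price of Incremental Updates in Capacity-Constrained Continual Learning Is Cubic in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that updates its state one observation at a time must keep information that it will need only later. We determine the worst-case order of this overhead in the capacity-constrained linear-quadratic-Gaussian (LQG) prediction problem of Wen, Precup, Van Roy and Singh (2025). Under their technical conditions there is no overhead: a linear Gaussian agent of capacity $B$ matches the best predictor that compresses the whole history into $B$ nats. We show that matching this predictor on every stable $d$-dimensional system requires capacity $\Omega(d^3B)$ once $B$ exceeds an absolute constant, and that $O(d^3(B+\log d))$ always suffices. The upper bound does not depend on mixing times, noise levels or the observation dimension. It is attained by an agent that uses modular arithmetic. For linear Gaussian agents, no finite bound holds even when $d=2$.

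## 1 Introduction

A continual learner cannot revisit its past. Its state must support the present prediction and also carry whatever later predictions will need. This paper asks how much capacity the second duty can consume.

We work in the LQG model of Wen et al. (2025), where the agent state $S_t$ and the observation history $H_t$ must satisfy
$$\mathbb I(S_t;H_t)\le B .$$
Wen et al. first solve a relaxation, $\mathtt{C^2P}$-LQG, in which each prediction may be computed from the entire history but may carry only $B$ nats about it. The solution is reverse water-filling. They then give sufficient conditions under which an incremental linear Gaussian agent attains the same cost with the same capacity. These conditions hold for scalar and diagonal systems, and fail at low capacity in their block-diagonal example.

Our goal is to find how much of their conclusion survives for arbitrary stable systems. We show that the water-filling cost can always be attained incrementally, with a capacity that depends only on $B$ and the state dimension $d$. In the worst case, however, the capacity must be multiplied by order $d^3$, and the agent must be nonlinear.

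The results can also be stated in terms of accuracy. Suppose that we want all but a fraction $\varepsilon$ of the error reduction achieved by the Kalman filter. For $d\ge3$, and $\varepsilon$ below both $1/d$ and an absolute constant, the requirements are as follows.

| Class of agents | Worst-case capacity |
|---|---|
| Predictors that see the whole history (Wen et al.) | $\frac d2\log(1/\varepsilon)$ |
| Incremental agents | $\Theta(d^3\log(1/\varepsilon))$ |
| Incremental linear Gaussian agents | $\infty$ |

Section 2 discusses earlier work, and Section 3 states the problem and the main theorem. Section 4 treats linear Gaussian agents. Section 5 constructs the nonlinear agent, and Section 6 proves the cubic lower bound. Section 7 describes what remains open.

## 2 Literature review

The closest work is Wen et al. (2025), which builds on the treatment of capacity in Kumar et al. (2023). We know of no earlier bound for their problem that is uniform over all stable systems of a given dimension, and of no earlier cubic lower bound.

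Other work constrains different resources. Sequential rate-distortion theory limits the information sent per step to a decoder with unlimited memory (Tanaka et al., 2017; Kostina and Hassibi, 2019). Fox and Tishby (2016) charge for the information passed from the old state and the new observation to the new state, and optimize over linear Gaussian controllers. Sharan et al. (2018) and Park and Tu (2026) limit the length of the context window. Ran-Milo et al. (2026) count the filters that a predictor uses.

Nonlinear strategies can beat linear ones in LQG problems without perfect recall (Witsenhausen, 1968), even by an unbounded factor (Mitter and Sahai, 1999). Section 4 shows a similar effect for retained information.

Our agent combines several known ideas:

- Storing a number modulo a range that other data will resolve is a form of coding with side information (Wyner and Ziv, 1976; Ordentlich et al., 2018).
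- Hogenauer (1981) exploits the fact that intermediate sums may wrap around if the final sum is small.
- Lemma 3 is a state-space form of the Takenaka–Malmquist basis (see Ninness and Gustafsson, 1997).
- Lemma 4 uses Cayley–Hamilton cancellation (see, for example, Hazan et al., 2018) and the constrained notch filter of Nehorai (1985).

Our lower bound uses predictive information (Bialek et al., 2001). For white noise differenced $k$ times, this quantity grows like $\frac{k^2}{2}\log n$ with the horizon $n$, an instance of the asymptotics of Fisher and Hartwig (1968). We construct a scalar target that forces every accurate agent to retain a constant fraction of it over an exponentially long horizon.

## 3 Problem Formulation

Logarithms are natural unless marked otherwise. For a real or complex scalar random variable $X$, we write $\|X\|=(\mathbb E|X|^2)^{1/2}$. The Euclidean norm is $\|\cdot\|_2$.

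### 3.1 Linear Gaussian prediction in steady state

A *system of dimension $d$* is a stationary process
$$\theta_{t+1}=A\theta_t+\omega_t\in\mathbb R^d,\qquad Y_t=C\theta_t+\nu_t\in\mathbb R^m,\qquad t\in\mathbb Z .$$
The matrix $A$ has spectral radius below one, and $m$ is arbitrary. The noises $\omega_t\sim N(0,\Sigma_\omega)$ and $\nu_t\sim N(0,\Sigma_\nu)$ are all independent and have positive definite covariances.

Let $\bar\theta_t=\mathbb E[\theta_t\mid Y_s,\ s\le t]$, and put
$$\Sigma=\mathrm{Cov}[\theta_t],\qquad M=\mathrm{Cov}[\theta_t-\bar\theta_t],\qquad \Lambda=\mathrm{Cov}[\bar\theta_t]=\Sigma-M .$$
The steady-state Kalman filter (Anderson and Moore, 1979) provides real matrices $K$ and $L$, with $K$ of spectral radius below one, such that
$$\bar\theta_{t+1}=K\bar\theta_t+LY_{t+1}.\tag{1}$$

### 3.2 Capacity-constrained agents

As in Wen et al., an *agent* knows the system, starts from $S_0=0$, and draws
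$$S_{t+1}\sim p_t(\cdot\mid S_t,Y_{t+1}),\qquad \hat\theta_t\sim q_t(\cdot\mid S_t),$$
using fresh randomness independent of the system. With $H_t=(Y_1,\dots,Y_t)$, its *capacity* is $\sup_t\mathbb I(S_t;H_t)$. Its *cost* is
$$J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\|\theta_t-\hat\theta_t\|_2^2 .$$
By orthogonality,
$$\mathbb E\|\theta_t-\hat\theta_t\|_2^2=\mathrm{tr}\,M+\mathbb E\|\bar\theta_t-\hat\theta_t\|_2^2 .\tag{2}$$

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Lambda$. The optimal steady-state cost of $\mathtt{C^2P}$-LQG is (Wen et al., Section 6.1)
$$J_{\rm P}(B)=\mathrm{tr}\,M+\min\Big\{\sum_i e^{-2B_i}\lambda_i:\ B_i\ge0,\ \sum_iB_i=B\Big\}.$$
We will use the bounds
$$\mathrm{tr}\,M+e^{-2B}\,\mathrm{tr}\,\Lambda\ \le\ J_{\rm P}(B)\ \le\ e^{-2B}\Sigma_{11}+M_{11}+\sum_{i\ge2}\Sigma_{ii}.\tag{3}$$
The first holds because $B_i\le B$. For the second, take $B_1=B$, which gives the value $\mathrm{tr}\,\Sigma-(1-e^{-2B})\lambda_1$, and use $\lambda_1\ge\Sigma_{11}-M_{11}$.

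### 3.3 The price of incremental updates

For each system, take the infimum of the capacities of agents with $J\le J_{\rm P}(B)$. Let $B^*(d,B)$ be the supremum of this quantity over systems of dimension $d$.

**Theorem 1 (Cubic price of incremental updates).** *There is an absolute constant $B_0$ such that, for all $d\ge3$ and $B>0$,*
$$\frac{d^3(B-B_0)}{675}\ \le\ B^*(d,B)\ \le\ 72\,d^3\big(B+\log(9d)\big).$$

*Proof.* For the upper bound, apply Theorem 5 with $\varepsilon=e^{-2B}$ and use (3). For the lower bound, apply Theorem 9 with $r=\lfloor d/3\rfloor$ and $k=d-1-r$, for which $k^2r\ge d^3/27$. ∎

By (3), an agent with $J\le\mathrm{tr}\,M+\varepsilon\,\mathrm{tr}\,\Lambda$ has $J\le J_{\rm P}(\frac12\log\frac1\varepsilon)$. Theorems 1 and 5 therefore give the second row of the table.

## 4 Limits of linear Gaussian agents

An agent is *linear Gaussian* if its updates and predictions are linear maps plus independent Gaussian noise. We allow the maps and the dimension of $S_t$ to vary arbitrarily with time. A single sensor with a slowly drifting bias defeats all such agents.

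**Theorem 2 (No uniform bound for linear Gaussian agents).** *For every $B'<\infty$ and $\gamma\in(0,1)$, there is a system with $d=2$ and $m=1$ such that*

1. *$J_{\rm P}(B)\le e^{-2B}+2\gamma$ for all $B$;*
2. *every linear Gaussian agent of capacity at most $B'$ has $J\ge1-\gamma$.*

*Proof.* Take
$$A=\mathrm{diag}(0,a),\quad \Sigma_\omega=\mathrm{diag}\big(1,\gamma(1-a^2)\big),\quad C=(1,\ e^{B'}/\gamma),\quad \Sigma_\nu=\gamma/2 .$$
Then $\Sigma=\mathrm{diag}(1,\gamma)$ and $Y_t=x_t+\beta_t+\nu_t$. Here $x_t=\theta_{t,1}$ is white noise, and the bias $\beta_t$ has variance $e^{2B'}/\gamma$ and autocorrelation $a^h$ at lag $h$.

The estimate $Y_t-\frac1n\sum_{u=1}^nY_{t-u}$ of $x_t$ has mean squared error at most
$$\gamma/2+2/n+2(1-a^n)e^{2B'}/\gamma .$$
Choose $n$ large and then $a$ close to one, so that $M_{11}\le\gamma$. The first claim follows from (3).

For a linear Gaussian agent, $S_{t-1}$ and $\beta_t$ are jointly Gaussian. Data processing gives $\mathbb I(S_{t-1};\beta_t)\le B'$, and hence $\mathrm{Var}[\beta_t\mid S_{t-1}]\ge1/\gamma$. Since $(x_t,\nu_t)$ is independent of $(S_{t-1},\beta_t)$,
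$$\mathrm{Var}[x_t\mid S_{t-1},Y_t]=1-\frac1{1+\gamma/2+\mathrm{Var}[\beta_t\mid S_{t-1}]}\ge1-\gamma .$$
The prediction $\hat\theta_t$ is a randomized function of $(S_{t-1},Y_t)$, which proves the second claim. ∎

Taking $3\gamma<1-e^{-2B}$ shows that the linear Gaussian analogue of $B^*(2,B)$ is infinite for every $B>0$. The same holds for $d>2$, because independent unobserved coordinates add equally to the optimal costs.

**Remark.** Recovering $x_t$ requires only the low-order digits of the bias, since $Y_t$ supplies the others. A linear Gaussian agent cannot keep the low-order digits without paying for the high-order ones. This suggests storing numbers modulo a small range.

## 5 A modular agent for all stable systems

The construction has three steps. We split $\bar\theta_t$ into scalar modes. We then express each mode through statistics that have moderate variance and depend on finitely many observations. Finally, we compute those statistics modulo a fixed range.

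### 5.1 Scalar modes

**Lemma 3.** *There are $p\le d$, a matrix $F\in\mathbb C^{d\times p}$ with $FF^*=\Lambda$, and a fixed linear function $X_t\in\mathbb C^p$ of $\bar\theta_t$ such that $\bar\theta_t=FX_t$ and*
$$\mathbb E\big[X_{t+h,i}\overline{X_{t,i}}\big]=\mu_i^h\qquad(h\ge0),$$
*where $|\mu_i|<1$ for each $i$.*

*Proof.* Write $\Lambda=F_0F_0^\top$ with $F_0$ of full column rank $p$. The tower property gives $\mathbb E[\bar\theta_{t+h}\bar\theta_t^\top]=A^h\Lambda$. Since $\bar\theta_{t+1}$ lies in the range of $\Lambda$, this range is invariant under $A$. Thus $AF_0=F_0\tilde A$ for a matrix $\tilde A$ whose eigenvalues are eigenvalues of $A$.

Take a Schur decomposition $\tilde A=U\Gamma U^*$, with $U$ unitary and $\Gamma$ triangular. Set $F=F_0U$ and $X_t=U^*F_0^+\bar\theta_t$, where $F_0^+$ is the pseudoinverse. Then $\mathbb E[X_{t+h}X_t^*]=\Gamma^h$, whose diagonal entries are the $h$-th powers of those of $\Gamma$. ∎

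### 5.2 Local statistics

Given $\varepsilon\in(0,1]$, define
$$\alpha=\frac{\varepsilon}{9d},\qquad N=\frac{8d}{\alpha^2}=\frac{648\,d^3}{\varepsilon^2},\qquad \rho=1-\frac1N .$$
Fix a mode $i$ and write $\mu=\mu_i$. Let $\ell\ge1$ be the least integer with $|\mu|^{2\ell}\le1-\alpha$. Then
$$\|X_{t+h,i}-\mu^hX_{t,i}\|^2=1-|\mu|^{2h}\le\alpha\qquad(0\le h<\ell).\tag{4}$$
It therefore suffices to track the samples $x_b=X_{b\ell,i}$. Define
$$\chi(\zeta)=\det(I-\zeta K^\ell)=\sum_{j=0}^dc_j\zeta^j,\qquad \frac1{\chi(\rho\zeta)}=\sum_{j\ge0}\psi_j\zeta^j,\qquad u_b=\sum_{j=0}^dc_jx_{b-j}.$$
The coefficients $c_j$ and $\psi_j$ are real, and $c_0=1$.

**Lemma 4.**

1. *The statistic $u_b$ is a linear function of $Y_{(b-d)\ell+1},\dots,Y_{b\ell}$.*
2. *$\|u_b\|\le2^d$ and $\sum_j|\psi_j|\le N^d$.*
3. *$\big\|\sum_{j\ge0}\psi_ju_{b-j}-x_b\big\|\le\sqrt\alpha$.*

*Proof.* By (1), for $0\le j\le d$, the vector $\bar\theta_{(b-j)\ell}$ equals $K^{(d-j)\ell}\bar\theta_{(b-d)\ell}$ plus a linear function of the listed observations. The Cayley–Hamilton theorem gives $\sum_jc_jK^{(d-j)\ell}=0$, which proves part 1.

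Write $\chi(\zeta)=\prod_{q=1}^d(1-\kappa_q\zeta)$ with $|\kappa_q|<1$. Then $\sum_j|c_j|\le2^d$ and $\sum_j|\psi_j|\le(1-\rho)^{-d}$. Since $\|x_b\|=1$, part 2 follows.

For part 3, let $f(\zeta)=\chi(\zeta)/\chi(\rho\zeta)=1+\sum_{j\ge1}f_j\zeta^j$. The error to be bounded is $\sum_{j\ge1}f_jx_{b-j}$. For $|w|=1$,
$$|1-\rho w|^2=(1-\rho)^2+\rho|1-w|^2 .$$
By the maximum principle, $|1-w|^2/|1-\rho w|^2\le1/\rho$ throughout the closed unit disc. Hence $|f|^2\le\rho^{-d}$ on the unit circle, and Parseval's identity gives
$$\sum_{j\ge1}f_j^2\le\rho^{-d}-1\le 2d/N .$$
The covariance matrix of the sequence $(x_b)$ has absolute row sums
$$\frac{1+|\mu|^\ell}{1-|\mu|^\ell}=\frac{(1+|\mu|^\ell)^2}{1-|\mu|^{2\ell}}\le\frac4\alpha ,$$
and these bound its operator norm. The squared error is thus at most $(4/\alpha)(2d/N)=\alpha$. ∎

### 5.3 The agent

Although $u_b$ has moderate variance, its partial sums can be arbitrarily large. Set
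$$\delta=\tfrac13\sqrt\alpha\,N^{-d},\qquad \Delta=4^{d+2}/\delta ,$$
and let $[w]\in[-\Delta/2,\Delta/2)$ denote $w$ modulo $\Delta$. For each mode, the agent proceeds as follows.

1. **Accumulators.** For each $b\ge d$, it opens an accumulator at time $(b-d)\ell+1$. The initial value is a fresh dither $U_b$, uniform on $[-\delta/2,\delta/2]$, of which no other record is kept. As each observation arrives, its contribution to $\mathrm{Re}\,u_b$ is added modulo $\Delta$. At time $b\ell$ the agent reads $\mathrm{Re}\,\hat u_b=[\mathrm{Re}\,u_b+U_b]$ and discards the accumulator. A second accumulator, with an independent dither, produces $\mathrm{Im}\,\hat u_b$.

2. **Registers.** Let $\hat x_b=0$ for $b<d$. At each time $b\ell$ with $b\ge d$, the agent computes
$$\hat x_b=\mathrm{round}\Big(\hat u_b-\sum_{j=1}^dc_j\rho^j\hat x_{b-j}\Big),$$
rounding the real and imaginary parts to the nearest multiples of $\delta$. It stores the latest $d$ values.

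3. **Prediction.** At time $t=b\ell+h$ with $0\le h<\ell$, it sets $\hat X_{t,i}=\mu^h\hat x_b$.

The state $S_t$ consists of the open accumulators and the registers of all modes. The output is $\hat\theta_t=\mathrm{Re}(F\hat X_t)$.

**Theorem 5 (Uniform upper bound).** *On every system of dimension $d$, this agent has*
$$J\le\mathrm{tr}\,M+\varepsilon\,\mathrm{tr}\,\Lambda\qquad\text{and}\qquad\sup_t\mathbb I(S_t;H_t)\le18\,d^3\log\frac{648\,d^3}{\varepsilon^2}.$$

*Proof.* Let $o_b$ be the rounding error in step 2. Solving the recursion gives
$$\hat x_b=\sum_{j=0}^{b-d}\psi_j(\hat u_{b-j}+o_{b-j}).\tag{5}$$

We first bound the cost. For real $w$, the quantity $|[w]-w|$ vanishes if $|w|<\Delta/2$ and is at most $2|w|$ otherwise. It is therefore always at most $4w^2/\Delta$.

Take $w=\mathrm{Re}\,u_b+U_b$. Since $\mathrm{Re}\,u_b$ is a centered Gaussian, $(\mathbb Ew^4)^{1/4}\le3^{1/4}2^d+\frac12\le2^{d+1}$. Hence
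$$\|\mathrm{Re}(\hat u_b+o_b-u_b)\|\le\frac\delta2+\frac{4^{d+2}}\Delta+\frac\delta2=2\delta .$$
The imaginary part obeys the same bound, so $\|\hat u_b+o_b-u_b\|\le3\delta$. By (5) and Lemma 4,
$$\|\hat x_b-x_b\|\le3\delta N^d+2^d\sum_{j>b-d}|\psi_j|+\sqrt\alpha ,$$
and the right side tends to $2\sqrt\alpha$. With (4), this gives
$$\limsup_{t\to\infty}\|\hat X_{t,i}-X_{t,i}\|^2\le9\alpha=\varepsilon/d .$$
The squared operator norm of $F$ is at most $\mathrm{tr}\,\Lambda$. Summing over modes and using (2) proves the cost bound.

We now bound the capacity. Since $N\ge72/\alpha\ge648$,
$$\frac\Delta\delta=\frac{144\cdot4^dN^{2d}}\alpha\le2\cdot4^dN^{2d+1}\le\frac{N^{4d}}3 .$$
At any time, the number $n$ of open accumulators is deterministic and at most $2d^2$. Their joint differential entropy is at most $n\log\Delta$. Given $H_t$, they are independent and uniform on arcs of length $\delta$, so their conditional differential entropy is $n\log\delta$. They therefore carry at most $8d^3\log N$ nats about $H_t$.

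The registers contain at most $2d^2$ real numbers. By (5), each is a multiple of $\delta$ with absolute value at most $N^d\Delta$. Each thus takes at most $3N^d\Delta/\delta\le N^{5d}$ values. By the chain rule, the registers add at most $10d^3\log N$ nats. ∎

**Remark.** The three factors of $d$ are the number of modes, the number of stored values per mode, and the number of digits per value. The next section shows that no agent can reduce the order of their product.

## 6 A cubic lower bound

### 6.1 Accurate predictions reveal predictive information

Consider a system with $m=1$. For $t,j\ge1$, write $s=t+j$ and $\mathcal Y=(Y_{t+1},\dots,Y_s)$, and define
$$e=Y_{s+1}-\mathbb E[Y_{s+1}\mid\mathcal Y],\qquad g=CA\theta_s-\mathbb E[Y_{s+1}\mid\mathcal Y],\qquad I_{t,j}=\mathbb I(S_t;Y_{s+1}\mid\mathcal Y).$$
Thus $g$ is the part of the forecast error $e$ that knowledge of $\theta_s$ would remove.

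**Lemma 6.** *Every agent satisfies $\sum_{j\ge1}I_{t,j}\le\mathbb I(S_t;H_t)$. Moreover, for any square-integrable real function $V$ of $\hat\theta_{t+1},\dots,\hat\theta_s$,*
$$I_{t,j}\ge\frac{\|g\|^2-\|g-V\|^2}{2\|e\|^2}.$$

*Proof.* Given $H_t$, the state $S_t$ is independent of future observations. The first claim follows from the chain rule and data processing.

The variable $V$ is computed from $S_t$, $\mathcal Y$ and independent randomness. Also, $e$ is Gaussian and independent of $\mathcal Y$. Data processing and the maximum-entropy property of the Gaussian give
$$I_{t,j}\ge\mathbb I(V;e\mid\mathcal Y)\ge\frac12\log\frac{\|e\|^2}{\|e-V\|^2}\ge\frac{\|e\|^2-\|e-V\|^2}{2\|e\|^2}.$$
Finally, $e-g=C\omega_s+\nu_{s+1}$ is centered and independent of $(g,V)$. The numerator therefore equals $\|g\|^2-\|g-V\|^2$. ∎

### 6.2 A multiscale target observed through differences

Fix integers $k,r\ge1$ and put $d=k+r+1$. Let $Q\ge16$ be a power of two, to be fixed as an absolute constant in Lemma 8. Let $R$ be the largest power of two not exceeding $e^{2B}$, and assume $R>Q$.

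Let $W_t$ be independent standard Gaussians. For $i=1,\dots,r$, define time scales $\tau_i=k(QR^2)^i$ and stationary processes
$$x^{(i)}_t=(1-1/\tau_i)\,x^{(i)}_{t-1}+\tau_i^{-1/2}W_t .$$
The target and the observation are
$$z_t=\sum_{i=1}^rx^{(i)}_t,\qquad Y_t=\sum_{p=0}^k(-1)^p\binom kpW_{t-p}.$$
Summing a geometric series gives $\mathbb E[x^{(i)}_tx^{(l)}_t]\le\sqrt{\tau_i/\tau_l}$ for $i\le l$. In particular, $\|x^{(i)}_t\|\le1$ and $\|z_t\|^2\le2r$.

With $\eta^2=e^{-2B}/(2d)$, take the state
$$\theta_t=\big(z_t,\ \eta x^{(2)}_t,\dots,\eta x^{(r)}_t,\ \eta W_t,\dots,\eta W_{t-k}\big)\in\mathbb R^d .$$
Then $\theta_{t+1}=A\theta_t+\mathbf bW_{t+1}$ and $Y_t=C\theta_t$, where $C\mathbf b=1$. The eigenvalues of $A$ are $0$ and the numbers $1-1/\tau_i$.

This model has degenerate noise. We keep $A$ and $C$, and set
$$\Sigma_\omega=\mathbf b\mathbf b^\top+\sigma^2I,\qquad\Sigma_\nu=\sigma^2 .$$
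We will compute at $\sigma=0$ and pass to small $\sigma>0$ by continuity. For every $\sigma$, we write $z_t=\theta_{t,1}$.

The following estimate is proved in Appendix A.

**Lemma 7.** *Let $\sigma=0$ and $n=j+k>2k^3$. There is a polynomial $\phi$ of degree less than $k$ such that*
$$e=W_{s+1}+g,\qquad g=-\sum_{u=1}^n\phi(u)W_{s+1-u},$$
$$\frac{k^2}{n+2k^3}\le\|g\|^2=\phi(0)\le\max_{[0,n]}|\phi|\le\frac{k^2}{n-2k^3}.$$

Letting $j\to\infty$ and using stationarity shows that, at $\sigma=0$, each $W_t$ is a mean-square limit of finite linear combinations of $Y_t,Y_{t-1},\dots$. The same is then true of $z_t$. The error of each fixed combination is continuous in $\sigma$, so $M_{11}\to0$ as $\sigma\to0$. By (3) and the choice of $\eta$, all sufficiently small $\sigma>0$ satisfy
$$J_{\rm P}(B)\le3re^{-2B}.\tag{6}$$

### 6.3 Information at each time scale

We next show that recent values of $z$ explain a constant fraction of $g$, for many window lengths. For a sequence $(v_s)$, define its Haar difference at scale $h$ by
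$$D_hv_s=\frac1h\sum_{p=0}^{h-1}(v_{s-p}-v_{s-p-h}).$$

Let $\mathcal H$ be the set of powers of two in the disjoint intervals $(\tau_i/R,\ \tau_i/Q]$, for $i=1,\dots,r$. Then $|\mathcal H|=r\log_2(R/Q)$, and every $h\in\mathcal H$ satisfies $h\ge Qk$. For $h\in\mathcal H$, let
$$\mathcal J_h=\{j:\ 4k^2h\le j+k<8k^2h\}.$$
These sets are disjoint. Each $\mathcal J_h$ has $4k^2h$ elements, all of them at least $2h$. For $h$ in the $i$-th interval, put
$$V^\circ=-c\,\frac{\sqrt{\tau_i}}h\,D_hz_s,\qquad c=\frac3{32}.$$

**Lemma 8.** *If $Q$ is a sufficiently large absolute constant, then for all sufficiently small $\sigma\ge0$, all $h\in\mathcal H$, all $j\in\mathcal J_h$ and all $t$,*
$$\|e\|^2<1.1,\qquad h\|g-V^\circ\|^2<1,\qquad h\big(\|g\|^2-\|g-V^\circ\|^2\big)>0.0085 .$$

*Proof.* The three quantities do not depend on $t$, and there are finitely many pairs $(h,j)$. They are continuous at $\sigma=0$, because $\mathrm{Cov}[\mathcal Y]$ is nonsingular there. So it suffices to treat $\sigma=0$. All implied constants below are absolute.

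Let $n=j+k$ and $y=k^2h/n\in(\frac18,\frac14]$. Since $n\ge4Qk^3$, Lemma 7 shows that $h\|g\|^2=h\phi(0)$ and $h\max|\phi|$ both equal $y+O(1/Q)$. In particular, $\|e\|^2=1+O(1/Q)$.

For $1\le u<2h$, let $w(u)=\min(u,2h-u)/h$, and define
$$\xi=-\frac1h\sum_uw(u)W_{s+1-u}.$$
We have $\sum w(u)=h$, $\sum uw(u)=h^2$ and $h\|\xi\|^2\le1$.

Markov's inequality states that $\max_{[0,n]}|\phi'|\le(2k^2/n)\max_{[0,n]}|\phi|$ for polynomials of degree at most $k$ (Borwein and Erdélyi, 1995). It yields
$$h\,\mathbb E[g\xi]=\sum_uw(u)\phi(u)\ge h\phi(0)-h^2\max|\phi'|\ge y-2y^2-O(1/Q).$$
Since $y-2y^2\ge c$, we obtain
$$h\big(\|g\|^2-\|g-c\xi\|^2\big)\ge c^2-O(1/Q),\qquad \sqrt h\,\|g-c\xi\|\le\tfrac12+c+O(1/Q).$$

As $c^2>0.0087$, it remains to prove that $\sqrt h\,\|V^\circ-c\xi\|=O(Q^{-1/2})$. Equivalently, we need
$$\frac1{\sqrt h}\Big\|\sqrt{\tau_i}\sum_{l=1}^rD_hx^{(l)}_s-\sum_uw(u)W_{s+1-u}\Big\|=O(Q^{-1/2}).\tag{7}$$
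We bound the components separately.

*The component $l=i$.* Its recursion gives
$$\sqrt{\tau_i}\,\big(x^{(i)}_s-x^{(i)}_{s-h}\big)=\sum_{p=0}^{h-1}W_{s-p}-\tau_i^{-1/2}\sum_{p=1}^hx^{(i)}_{s-p}.$$
Averaging over the times $s,\dots,s-h+1$ turns the first sum into $\sum_uw(u)W_{s+1-u}$. The remainder contributes at most $\sqrt{h/\tau_i}\le Q^{-1/2}$ to (7).

*Slower components, $l>i$.* We have $\|D_hx^{(l)}_s\|\le\|x^{(l)}_s-x^{(l)}_{s-h}\|\le\sqrt{2h/\tau_l}$. The contribution is at most $\sqrt{2\tau_i/\tau_l}$.

*Faster components, $l<i$.* The weights of $D_h$ have $\ell^2$ norm $\sqrt{2/h}$, and the impulse response of $x^{(l)}$ has $\ell^1$ norm $\sqrt{\tau_l}$. By Young's convolution inequality, the contribution is at most $\sqrt{2\tau_i\tau_l}/h\le R\sqrt{2\tau_l/\tau_i}$.

Consecutive time scales have ratio $QR^2$, so these contributions sum to $O(Q^{-1/2})$. This proves (7). ∎

### 6.4 Summing over time scales

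**Theorem 9 (Cubic lower bound).** *There is an absolute constant $B_0$ such that the following holds. For all integers $k,r\ge1$ and all $B>0$, there is a system with $d=k+r+1$ and $m=1$ on which every agent with $J\le J_{\rm P}(B)$ has capacity at least*
$$\frac{k^2r\,(B-B_0)}{25}.$$

*Proof.* The claim is trivial for $B\le B_0$, so by enlarging $B_0$ we may assume $R>Q$. Use the system of Section 6.2, with $\sigma>0$ small enough for (6) and Lemma 8. Consider an agent of capacity $B'$ with $J\le J_{\rm P}(B)$. Write $\hat z_s=\hat\theta_{s,1}$ and $E_s=\hat z_s-z_s$.

For $h\in\mathcal H$ and $j\in\mathcal J_h$, replace $z$ by $\hat z$ in $V^\circ$ to obtain
$$V=V^\circ-c\,\frac{\sqrt{\tau_i}}h\,D_hE_s .$$
Because $j\ge2h$, this is a function of $\hat\theta_{t+1},\dots,\hat\theta_s$. Moreover,
$$h\|V-V^\circ\|^2\le c^2R\,\|D_hE_s\|^2,$$
$$\|g-V\|^2\le\Big(1+\frac1{2000}\Big)\|g-V^\circ\|^2+2001\,\|V-V^\circ\|^2 .$$
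Since $2001c^2<18$, Lemmas 6 and 8 give
$$I_{t,j}\ge\frac{0.008-18R\,\|D_hE_{t+j}\|^2}{2.2\,h}.\tag{8}$$
When the numerator is negative, (8) holds simply because $I_{t,j}\ge0$.

The errors at different scales share one budget. For a finitely supported sequence $v$, let $G_hv_s=\frac1h\sum_{p=0}^{h-1}v_{s-p}$. The parallelogram identity gives
$$\frac14\sum_s(D_hv_s)^2=\sum_s(G_hv_s)^2-\sum_s(G_{2h}v_s)^2 .$$
Telescoping over powers of two,
$$\sum_{h\in\mathcal H}\sum_s(D_hv_s)^2\le4\sum_sv_s^2 .\tag{9}$$

Sum (8) over $h\in\mathcal H$ and $j\in\mathcal J_h$. By Lemma 6, the sum of the left sides is at most $B'$. Average over $t=1,\dots,T$, and apply (9) to $E$ restricted to the times $1,\dots,T+j_{\max}$, where $j_{\max}$ is the largest $j$ used. The result is
$$B'\ge\frac{4k^2}{2.2}\Big(0.008\,|\mathcal H|-\frac{72R}T\sum_{s=1}^{T+j_{\max}}\|E_s\|^2\Big).$$

Let $T\to\infty$. By (6), $RJ\le3r$. Since $R>e^{2B}/2$, we conclude that
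$$B'\ge\frac{4k^2r}{2.2}\Big(0.008\Big(\frac{2B}{\log2}-1-\log_2Q\Big)-216\Big).$$
The coefficient of $k^2rB$ exceeds $1/25$. The remaining terms are $k^2r$ times an absolute constant. ∎

**Remark.** Each octave of window lengths costs order $k^2$ nats, and each of the $r$ components of the target forces the agent to pay for order $B$ octaves. The proof uses only the information that $S_t$ carries about future observations. The bound therefore holds even for agents that are charged only for that information. It also bounds the logarithm of the number of states of any finite-state agent.

## 7 Concluding Remarks

The water-filling cost of Wen et al. can be attained incrementally on every stable system. For $d\ge3$ and $B\ge\max(2B_0,\log d)$, the worst-case factor by which capacity must grow is $\Theta(d^3)$. Within the class of linear Gaussian agents, no finite factor suffices.

Several questions remain. For constant $B\ge2B_0$, our bounds differ by a factor of order $\log d$, and for $B\le B_0$ the lower bound says nothing. We have not optimized the constants. The hard systems have mixing times exponential in $dB$, so the price may be smaller for rapidly mixing systems. Finally, the accumulators in Theorem 5 are real numbers. That theorem bounds retained information, as the model requires, and does not bound the number of stored bits.

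## References

- B. D. O. Anderson and J. B. Moore. *Optimal Filtering*. Prentice-Hall, 1979.
- W. Bialek, I. Nemenman and N. Tishby. Predictability, complexity, and learning. *Neural Computation*, 13, 2001.
- P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
- M. E. Fisher and R. E. Hartwig. Toeplitz determinants: some applications, theorems, and conjectures. *Advances in Chemical Physics*, 15, 1968.
- R. Fox and N. Tishby. Minimum-information LQG control, part II: retentive controllers. arXiv:1606.01947, 2016.
- E. Hazan, H. Lee, K. Singh, C. Zhang and Y. Zhang. Spectral filtering for general linear dynamical systems. *NeurIPS*, 2018.
- E. B. Hogenauer. An economical class of digital filters for decimation and interpolation. *IEEE Trans. Acoustics, Speech, and Signal Processing*, 29, 1981.
- V. Kostina and B. Hassibi. Rate-cost tradeoffs in control. *IEEE Trans. Automatic Control*, 64, 2019.
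- S. Kumar et al. Continual learning as computationally constrained reinforcement learning. arXiv:2307.04345, 2023.
- S. Mitter and A. Sahai. Information and control: Witsenhausen revisited. In *Learning, Control and Hybrid Systems*. Springer, 1999.
- A. Nehorai. A minimal parameter adaptive notch filter with constrained poles and zeros. *IEEE Trans. Acoustics, Speech, and Signal Processing*, 33, 1985.
- B. Ninness and F. Gustafsson. A unifying construction of orthonormal bases for system identification. *IEEE Trans. Automatic Control*, 42, 1997.
- O. Ordentlich, G. Tabak, P. K. Hanumolu, A. C. Singer and G. W. Wornell. A modulo-based architecture for analog-to-digital conversion. arXiv:1806.08968, 2018.
- S. Park and S. Tu. Short-context prediction in continuous-state dynamical systems. arXiv:2612.21956, 2026.
- Y. Ran-Milo, A. Assos and E. Hazan. A memory efficient unified algorithm for online learning of linear dynamical systems. arXiv:2607.02050, 2026.
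- V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. *STOC*, 2018.
- T. Tanaka, K.-K. K. Kim, P. A. Parrilo and S. K. Mitter. Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs. *IEEE Trans. Automatic Control*, 62, 2017.
- Z. Wen, D. Precup, B. Van Roy and S. Singh. Capacity-constrained continual learning. arXiv:2507.21479, 2025.
- H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM J. Control*, 6, 1968.
- A. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Information Theory*, 22, 1976.

## Appendix A. Forecasting differenced white noise

This appendix proves Lemma 7. Let $\mathcal P$ be the space of real polynomials of degree less than $k$. Since $n\ge k$, there is a unique $\phi\in\mathcal P$ with
$$\sum_{u=1}^n\phi(u)p(u)=p(0)\qquad\text{for all }p\in\mathcal P .\tag{10}$$

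### A.1 The forecast error

Identify $\sum_{u=0}^na(u)W_{s+1-u}$ with its coefficient vector $a$. The vectors of $Y_{t+1},\dots,Y_{s+1}$ are linearly independent $k$-th differences, and each is orthogonal to $\mathcal P$. There are $n+1-k$ of them, so they span the orthogonal complement of $\mathcal P$ in $\mathbb R^{\{0,\dots,n\}}$. Within this complement, the entries of $\mathcal Y$ span the vectors with $a(0)=0$.

Consider $e'=W_{s+1}-\sum_{u=1}^n\phi(u)W_{s+1-u}$. By (10), it lies in the complement. Both $e'$ and $Y_{s+1}$ have $a(0)=1$, so $Y_{s+1}-e'$ is a linear function of $\mathcal Y$. Also, $e'$ is orthogonal to $\mathcal Y$, because $\phi\in\mathcal P$. Hence $e=e'$.

Since $e-g=C\mathbf b\,W_{s+1}=W_{s+1}$, the formula for $g$ follows. Taking $p=\phi$ in (10) gives $\|g\|^2=\phi(0)$.

### A.2 The size of the kernel

All maxima below are over $[0,n]$. The Legendre polynomials satisfy $|P_l|\le1=P_l(1)$ on $[-1,1]$. The functions $\sqrt{(2l+1)/n}\,P_l(1-2u/n)$, for $l<k$, form an orthonormal basis of $\mathcal P$ in $L^2[0,n]$. By the Cauchy–Schwarz inequality,
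$$\max p^2\le\frac{k^2}n\int_0^np^2\qquad(p\in\mathcal P).$$
The function $p^2$ has at most $2k$ monotone pieces. Comparing its sum with its integral on each unit interval gives
$$\Big|\sum_{u=1}^np(u)^2-\int_0^np^2\Big|\le2k\max p^2 .\tag{11}$$
Applying both inequalities to $\phi$,
$$\Big(\frac n{k^2}-2k\Big)\max\phi^2\le\sum_{u=1}^n\phi(u)^2=\phi(0)\le\max|\phi| .$$
This proves $\max|\phi|\le k^2/(n-2k^3)$.

For the lower bound, take $p(u)=\sum_{l<k}(2l+1)P_l(1-2u/n)$. It satisfies $\max|p|=p(0)=k^2$ and $\int_0^np^2=nk^2$. By (10), the Cauchy–Schwarz inequality and (11),
$$k^4=p(0)^2\le\phi(0)\sum_{u=1}^np(u)^2\le\phi(0)\,(nk^2+2k^5).$$
Thus $\phi(0)\ge k^2/(n+2k^3)$. ∎
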